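# Sharp convergence of adaptive simulated annealing with landscape modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi proved that simulated annealing on a modified energy landscape finds the ground states when the threshold is fixed and the cooling is logarithmic, with a constant above a clipped critical height. We replace this guarantee by a sharp one that allows the temperature, the threshold and the modification itself to depend on the past of the algorithm. Time is measured by the integral of the principal Dirichlet eigenvalue of the current generator. If the total reheating is bounded, the hitting time of the ground states, read on this clock, has an exponential tail of every rate below 1. The constant 1 is optimal, and the condition on reheating cannot be dropped. We also determine, path by path, which states are visited at arbitrarily large times. For a fixed threshold we obtain a necessary and sufficient cooling condition, the exact logarithmic asymptotics of the hitting time tail, and a limit law that does not depend on the feedback rule. As a further application we analyze tuning by the running minimum, which Choi left open.

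## 1. Introduction

Simulated annealing minimizes a Hamiltonian $\mathcal H$ on a finite set $\mathcal X$ by running a Metropolis-Hastings chain while the temperature $\epsilon$ decreases. Landscape modification was brought to this setting by Choi (2020b), following Fang et al. (1997), and is related to the energy transformation of Catoni (1998). It replaces the temperature at energy $u$ by $f((u-c)_+)+\epsilon$, which lowers the barriers above the threshold $c$.

Let $\tau$ be the hitting time of the set $S_{\min}$ of global minima, and let $\pi_t$ be the stationary law of the modified chain at temperature $\epsilon_t$. The main annealing result of Choi (2020b, Theorem 4.2) takes $c$ fixed, $f(u)\ge u$ near zero, and $\epsilon_t=E/\ln(t+1)$ with $E$ above the clipped critical height $c^*$. It states that
$$\mathbb P_x(\tau>t)=\mathcal O\big(\pi_t(\mathcal X\setminus S_{\min})^{1/2}\big).\tag{1.1}$$
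The right-hand side decays at most polynomially. There is no converse, and tuning from the trajectory, which destroys the Markov property of the chain, is left for future work.

Our contributions are as follows.

1. **A sharp hitting time bound under adaptive tuning.** Let $\Lambda_t$ be the integrated principal Dirichlet eigenvalue and $R_t$ the accumulated increase of the acceptance probabilities. Theorem 3.1 shows that, for every $\theta<1$,
$$\mathbb P\Big(\sup_{t\le\tau}\,(\theta\Lambda_t-KR_t)\ge u\Big)\le Ce^{-u}.$$
The constants depend only on $\theta$ and the proposal chain. They are uniform in $\mathcal H$, $f$ and the rule that tunes $\epsilon$ and $c$.

2. **An exact pathwise criterion.** Theorem 3.2 identifies the recurrent states by an integral test, for every adaptive rule with finite reheating.

3. **Matching results for a fixed threshold.** Theorem 4.1 shows that no $\theta>1$ is possible, and gives the low-temperature law of $\Lambda_\tau$ uniformly over feedback rules. Corollary 4.1 gives necessary and sufficient conditions on deterministic schedules. In particular, (1.1) improves to
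$$\max_x\mathbb P_x(\tau>t)=\exp\big(-t^{1-d_c/E+o(1)}\big)$$
for every $f$ and every $E>d_c$, where $d_c\le c^*$ is the exact critical constant.

4. **Tuning by the running minimum.** Corollary 4.2 gives a cooling condition that does not involve the landscape. For $f(u)=u$ it reads $\int^\infty\epsilon_t\,dt=\infty$.

The proofs rest on one observation. As functions of the acceptance probabilities between consecutive energy levels, the hitting probabilities of a Metropolis chain extend smoothly to the closed unit cube. Lyapunov functions built from them therefore have bounded variation along any cooling path, however that path is chosen. Earlier work is discussed in Section 2.2.

### 1.1. Notations

We use $a_+=\max\{a,0\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The spectral radius is denoted by $\operatorname{spr}$, and $[a]$ is the diagonal matrix with diagonal $a$. Lipschitz constants on $\mathbb R^m$ refer to the $\ell^1$ norm. The constant $C$ may change from line to line. All schedules are right-continuous.

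## 2. Metropolis-Hastings with adaptive landscape modification

Let $n=|\mathcal X|$, and let $Q$ be an irreducible transition matrix, reversible with respect to a probability measure $\mu$. The proposal graph joins $x\ne y$ when $Q(x,y)>0$. Let $h_0<\dots<h_m$, $m\ge1$, be the values of $\mathcal H$, and define the level $\ell(x)$ by $\mathcal H(x)=h_{\ell(x)}$.

For $z\in(0,1]^m$ put $w_0=1$ and $w_j=w_j(z)=z_1\cdots z_j$. Let $M_z$ be the generator with rates
$$M_z(x,y)=Q(x,y)\,\frac{w_{\ell(x)\vee\ell(y)}}{w_{\ell(x)}},\qquad x\ne y.$$
It is reversible with respect to $\nu_z(x)=\mu(x)w_{\ell(x)}$. These are exactly the Metropolis generators of the non-decreasing transformations of $\mathcal H$. Choi's chain at temperature $\epsilon\in(0,\infty]$ corresponds to
$$z_j(\epsilon,c)=\exp\Big(-\int_{h_{j-1}}^{h_j}\frac{du}{f((u-c)_+)+\epsilon}\Big).\tag{2.1}$$

**Assumption 2.1.** Whenever (2.1) is used, $c\ge h_0$, and $f$ is non-decreasing with $f(0)=0$ and $f>0$ on $(0,\infty)$.

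Positivity costs no generality, since an interval on which $f$ vanishes can be absorbed into $c$. The classical algorithm is the case $c\ge h_m$.

**Definition 2.1** (Adaptive annealing). An *adaptive annealing* is a pair of adapted càdlàg processes $X_t\in\mathcal X$ and $Z_t\in(0,1]^m$, with $Z$ of locally finite variation, such that
$$g(X_t)-\int_0^tM_{Z_s}g(X_s)\,ds$$
is a martingale for every $g:\mathcal X\to\mathbb R$. Its *reheating* $R_t$ is the sum of the positive variations of the coordinates of $Z$ on $[0,t]$.

Thus $Z$ may depend on the whole past and on extra randomness, and it may jump together with $X$. Its total variation on $[0,t]$ satisfies $\mathrm{TV}_t\le m+2R_t$.

For a non-empty proper subset $A$ of $\mathcal X$, let $\tau_A=\inf\{t\ge0:X_t\in A\}$. Let $\lambda_A(z)>0$ be the smallest eigenvalue of the restriction of $-M_z$ to $\mathcal X\setminus A$, and define the clock
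$$\Lambda^A_t=\int_0^t\lambda_A(Z_s)\,ds.$$
We omit $A$ from the notation when $A=S_{\min}$.

Let $G(x,y)$ be the minimum, over paths from $x$ to $y$ in the proposal graph, of the largest energy on the path. Put $G(x,A)=\min_{y\in A}G(x,y)$. If $G(x,A)=h_j$, set
$$r_z(x,A)=w_j/w_{\ell(x)}.$$
In the case (2.1) this is
$$\exp\Big(-\int_{\mathcal H(x)}^{G(x,A)}\frac{du}{f((u-c)_+)+\epsilon}\Big).$$
Lemma 3.1 below shows that, with $C$ depending only on $Q$,
$$C^{-1}\min_{x\notin A}r_z(x,A)\le\lambda_A(z)\le C\min_{x\notin A}r_z(x,A).\tag{2.2}$$

### 2.1. Tuning strategies with bounded reheating

Lowering the threshold raises the acceptance probabilities. The next lemma bounds this effect.

**Lemma 2.1.** *Let $Z_t=z(\epsilon_t,c_t)$, where $\epsilon_t$ is non-increasing and $c_t$ has locally finite variation.*

1. *If $c_t$ is non-decreasing apart from at most $k$ downward jumps, then $R_\infty\le km$.*
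2. *If $f$ is $1$-Lipschitz on some $[0,u_0]$, $u_0>0$, then $R_t$ is at most a constant $C(f,\mathcal H)$ times the negative variation of $c$ on $[0,t]$.*

Item (1) covers fixed thresholds and the running minimum. Item (2) covers every non-increasing threshold when $f(u)=u$ or $f(u)=u^2$.

**Proof.** Each $z_j$ is non-decreasing in $\epsilon$ and non-increasing in $c$, which gives (1). For (2) it then suffices to show that $z_j$ is Lipschitz in $c$, uniformly in $\epsilon<\infty$.

Put $\Theta=f((h_{j-1}-c)_+)+\epsilon$. Substituting $v=u-c$ in (2.1) shows that $z_j$ is absolutely continuous in $c$, with $|\partial_cz_j|\le z_j/\Theta$. If $h_{j-1}-c\ge u_0/2$, this is at most $1/f(u_0/2)$. Otherwise let $\delta=(h_j-h_{j-1})\wedge(u_0/2)$. Then
$$z_j\le\exp\Big(-\int_0^\delta\frac{dv}{\Theta+v}\Big)=\frac{\Theta}{\Theta+\delta},$$
so $|\partial_cz_j|\le1/\delta$. ∎

### 2.2. Connections with earlier convergence results

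**Deterministic schedules.** The exact cooling condition for classical annealing is due to Hajek (1988), and Tsitsiklis (1989) treats more general rare transitions. Recurrent states were studied by Connors and Kumar (1989), Borkar (1992), and Niemiro and Pokarowski (1995). Theorem 3.2 is an adaptive, multi-parameter counterpart of their descriptions. Catoni (1991, 1992) proved sharp exit estimates and finite-time bounds that are uniform over schedules.

These works consider prescribed schedules, with transition probabilities comparable to powers of one parameter. The rates given by (2.1) are in general not of that form, and their subexponential factors decide convergence at the critical schedule. We claim no novelty for the classical deterministic case of Corollary 4.1. For Langevin diffusions with deterministic critical cooling, Wang and Zhu (2026) give a two-well integral test in which prefactors play a similar role.

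**Modified energies.** Anily and Federgruen (1987) consider general acceptance probabilities. Löwe (1996) and Del Moral and Miclo (1999) give sufficient conditions for time-dependent energies, and Choi derives (1.1) from the first of these. Choi (2022) obtains power-law cooling for a variant of the modification; see Remark 4.2.

**Feedback.** Kolonko and Tran (1997) give sufficient conditions for convergence with state-dependent temperatures. Choi (2020a) tunes a kinetic diffusion by its running minimum. We know of no earlier sharp hitting time bound for history-dependent cooling, even without landscape modification.

## 3. Adaptive simulated annealing

### 3.1. Main results

**Theorem 3.1** (Hitting times under adaptive tuning). *For every $\theta\in(0,1)$ there are constants $C,K$, depending only on $Q$ and $\theta$, such that the following hold for every Hamiltonian, every non-empty proper subset $A$, and every adaptive annealing with any initial law.*

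1. *For all $u\in\mathbb R$,*
$$\mathbb P\Big(\sup_{t\ge0}\big(\theta\Lambda^A_{t\wedge\tau_A}-KR_{t\wedge\tau_A}\big)\ge u\Big)\le Ce^{-u}.\tag{3.1}$$
*In particular, if $R_\infty\le\bar R$ for a constant $\bar R$, then*
$$\mathbb P(\Lambda^A_{\tau_A}\ge u)\le Ce^{K\bar R}e^{-\theta u}.\tag{3.2}$$
2. *If $R_\infty=0$, then $\mathbb E\,\Lambda^A_{\tau_A}\le n^3$.*

The constants in item (1) come from a compactness argument and are not explicit.

Let $\mathcal R$ be the random, non-empty set of states that $X$ visits at arbitrarily large times.

**Theorem 3.2** (Pathwise criterion). *For every adaptive annealing, almost surely on $\{R_\infty<\infty\}$, every state $x$ of lowest energy in $\mathcal R$ satisfies*
$$\mathcal R=\Big\{y\in\mathcal X:\ \int_0^\infty r_{Z_t}(x,\{y\})\,dt=\infty\Big\}.\tag{3.3}$$
*Consequently $\mathcal R$ meets $S_{\min}$ almost surely on the event that $R_\infty<\infty$ and $\int_0^\infty r_{Z_t}(x,S_{\min})\,dt=\infty$ for all $x\notin S_{\min}$.*

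**Remark 3.1** (The reheating term is needed). Take the path $x_1-x_2-x_3-x_0$ with $\mathcal H(x_i)=i$, proposal probability $1/2$ along each edge, and $c=3$. All $z_j$ equal $\zeta=e^{-1/\epsilon}$, and $\lambda$ is of order $\zeta^2$ by (2.2).

Choose $b_k\in(0,1)$ with $b_k\to0$ and $\sum b_k=\infty$. Start at $x_1$. Use $\zeta=b_k$ during the $k$-th stay at $x_1$, and then $\zeta=2^{-k}b_k$ until the next return. With probability at least $\prod_k(1+2^{-k})^{-1}>0$, the chain never reaches $x_3$.

Given this event, the $k$-th stay adds at least a constant times $b_k\xi_k$ to $\Lambda$, where the $\xi_k$ are independent standard exponentials. It adds at most $3b_k$ to $R$. The strong law for weighted sums gives $\Lambda_\infty=\infty$ and $\liminf_t\Lambda_t/R_t>0$, although $\tau=\infty$. So the penalty in (3.1) cannot be sublinear in $R_t$, and Theorem 3.2 fails without finite reheating.

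We now state two auxiliary lemmas. Fix $A$, put $D=\mathcal X\setminus A$, and define $\sigma(x)$ by $G(x,A)=h_{\sigma(x)}$. Let $\mathcal G_z=(-M_z|_{D\times D})^{-1}$ be the Green matrix, and set
$$q_z(x)=1/\mathcal G_z(x,x),\qquad T_z(y,x)=\mathcal G_z(y,x)\,q_z(x),\qquad x,y\in D.$$
Then $T_z(y,x)$ is the probability that the homogeneous chain with generator $M_z$, started at $y$, hits $x$ before $A$. For $g:D\to\mathbb R$ we extend $T_zg$ by zero on $A$, so that
$$M_zT_zg=-q_z\,g\quad\text{on }D.\tag{3.4}$$

**Lemma 3.1.** *For $x,y\in D$ and $z\in(0,1]^m$:*

1. *$T_z(y,x)$ is a rational function of $z$ whose denominator is positive on $[0,1]^m$;*
2. *$q_z(x)=\rho_x(z)\,w_{\sigma(x)}/w_{\ell(x)}$, where $\rho_x$ is continuous and positive on $[0,1]^m$;*
3. *$T_z(y,x)\le Cw_{\sigma(x)}/w_{\sigma(y)}$, with $C$ independent of $z$;*
4. *$n^{-1}\min_Dq_z\le\lambda_A(z)\le\min_Dq_z\le1$.*

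For a given $Q$ there are only finitely many pairs $(\ell,A)$. Constants that depend on $(Q,\ell,A)$ can therefore be chosen to depend on $Q$ alone. In particular, items (2) and (4) give (2.2).

**Lemma 3.2.** *For each $\theta\in(0,1)$ there are functions $V_z:\mathcal X\to[1,\infty)$, smooth in $z\in[0,1]^m$, such that*
$$M_zV_z\le-\theta\lambda_A(z)V_z\quad\text{on }D,\qquad\text{for all }z\in(0,1]^m.\tag{3.5}$$

### 3.2. Proof of Lemma 3.1

For non-empty $B\subset\mathcal X$, let $\mathcal F(B)$ be the set of spanning forests of the proposal graph in which each tree contains exactly one vertex of $B$. Orient the edges towards $B$. Write $M_z(F)$ and $Q(F)$ for the products of the corresponding entries over the oriented edges of $F$.

We use the classical forest formula for the Green matrix, a case of the all-minors matrix-tree theorem (Chaiken, 1982; see Catoni, 1999, for its use in annealing):
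$$\mathcal G_z(y,x)=\frac{\sum_{F\in\mathcal F(A\cup\{x\}),\ y\leftrightarrow x}M_z(F)}{\sum_{F\in\mathcal F(A)}M_z(F)}.\tag{3.6}$$
Here $y\leftrightarrow x$ means that $x$ and $y$ lie in the same tree.

Give the edge $\{u,v\}$ the level $\ell(u)\vee\ell(v)$. For $1\le j\le m$, let $N_j(F)$ count the edges of $F$ of level at least $j$. Every vertex outside $B$ has exactly one outgoing edge, so in multi-index notation
$$M_z(F)=\frac{Q(F)\,z^{N(F)}}{\prod_{u\notin B}w_{\ell(u)}},\qquad F\in\mathcal F(B).$$

Consider the graph on $\mathcal X$ formed by the edges of level less than $j$, and let $k_j(B)$ be the number of its components that miss $B$. An oriented edge of $F$ must leave each such component, so $N_j(F)\ge k_j(B)$.

One forest attains equality for all $j$ at once. To construct it, contract $B$ to a point and run Kruskal's algorithm: inspect the edges in order of increasing level, and keep each edge that closes no cycle. After the levels below $j$ have been inspected there are $k_j(B)+1$ components, so exactly $k_j(B)$ further edges are kept. Hence
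$$p_B(z):=\sum_{F\in\mathcal F(B)}Q(F)\,z^{N(F)-k(B)}$$
is a polynomial with non-negative coefficients and positive constant term.

The component of $x$ misses $A$ exactly when $j\le\sigma(x)$. Therefore
$$z^{k(A)}=w_{\sigma(x)}\,z^{k(A\cup\{x\})}.\tag{3.7}$$
Substitution in (3.6) gives
$$q_z(x)=\frac{p_A(z)}{p_{A\cup\{x\}}(z)}\frac{w_{\sigma(x)}}{w_{\ell(x)}},\qquad T_z(y,x)=\frac{\sum_{F\in\mathcal F(A\cup\{x\}),\ y\leftrightarrow x}Q(F)\,z^{N(F)-k(A\cup\{x\})}}{p_{A\cup\{x\}}(z)}.\tag{3.8}$$
This proves (1) and (2).

As an unoriented forest, each $F$ in the last sum also belongs to $\mathcal F(A\cup\{y\})$. Thus $N(F)\ge k(A\cup\{y\})$, and by (3.7) its monomial is at most $w_{\sigma(x)}/w_{\sigma(y)}$. This proves (3).

Finally, $1/\lambda_A=\operatorname{spr}\mathcal G_z$ lies between the largest diagonal entry and the largest row sum of the non-negative matrix $\mathcal G_z$. We have $\mathcal G_z(y,x)\le\mathcal G_z(x,x)$. Also $\mathcal G_z(x,x)\ge1$, because total jump rates are at most $1$. This proves (4). ∎

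### 3.3. Proof of Lemma 3.2

We first work near a fixed $z^0\in[0,1]^m$. Limits $z\to z^0$ are taken within $(0,1]^m$. Put
$$\bar a(x)=\limsup_{z\to z^0}\frac{\lambda_A(z)}{q_z(x)}\in[0,1].$$
We claim that
$$\operatorname{spr}(T_{z^0}[\bar a])\le1.\tag{3.9}$$
This matrix is block triangular with respect to the communicating classes of the non-negative matrix $T_{z^0}$. It suffices to treat the diagonal block of one class $\mathcal C$.

If $T_{z^0}(y,x)>0$, Lemma 3.1(1) and (3) give $w_{\sigma(y)}\le Cw_{\sigma(x)}$ near $z^0$. For $x,y\in\mathcal C$, the ratio $w_{\sigma(x)}/w_{\sigma(y)}$ is therefore bounded away from $0$ and $\infty$ near $z^0$. It is a monomial or the reciprocal of one, so it has a limit in $(0,\infty)$.

Let $x_*$ have the lowest level in $\mathcal C$. For each $x\in\mathcal C$, the ratio
$$\frac{q_z(x_*)}{q_z(x)}=\frac{\rho_{x_*}(z)}{\rho_x(z)}\cdot\frac{w_{\sigma(x_*)}}{w_{\sigma(x)}}\cdot\frac{w_{\ell(x)}}{w_{\ell(x_*)}}$$
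has a finite limit, since the last factor is a monomial. A sequence $z^k\to z^0$ that realizes the upper limit $\bar a(x_*)$ thus realizes $\bar a(x)$ for every $x\in\mathcal C$.

Along this sequence, the $\mathcal C$-block of $\lambda_A\mathcal G_z=T_z[\lambda_A/q_z]$ converges to the $\mathcal C$-block of $T_{z^0}[\bar a]$. The non-negative matrix $\lambda_A\mathcal G_z$ has spectral radius $1$, so its principal submatrices have spectral radius at most $1$. Continuity of the spectral radius proves (3.9).

Choose $\eta>0$ so small that $a=\bar a+\eta$ satisfies $\theta\operatorname{spr}(T_{z^0}[a])<1$. For $z$ near $z^0$ we then have $\theta\operatorname{spr}(T_z[a])<1$ and $\lambda_A(z)\le a\,q_z$. Define
$$V_z=\sum_{k\ge0}(\theta T_z[a])^k\mathbf 1\quad\text{on }D,\qquad V_z=1\quad\text{on }A.$$
This function is smooth in $z$ near $z^0$, and it is at least $1$ for $z$ in the cube. Since $V_z=1+\theta T_z(aV_z)$, identity (3.4) gives
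$$M_zV_z=-\theta\,a\,q_zV_z\le-\theta\lambda_A(z)V_z\quad\text{on }D.$$

Cover the cube by finitely many such neighbourhoods, and combine the local functions by a smooth partition of unity in $z$. For each fixed $z$, both $V_z\ge1$ and (3.5) are preserved under convex combinations. ∎

### 3.4. Proof of Theorem 3.1

Let $U_t(x)$, $x\in\mathcal X$, be adapted càdlàg processes of locally finite variation, uniformly bounded on bounded time intervals. Integration by parts in $\sum_xU_t(x)\mathbf 1_{\{X_t=x\}}$ gives
$$U_t(X_t)=U_0(X_0)+\int_0^tM_{Z_s}U_s(X_s)\,ds+\sum_x\int_{(0,t]}\mathbf 1_{\{X_s=x\}}\,dU_s(x)+\mathcal N_t.\tag{3.10}$$
Here $\mathcal N_t=\sum_x\int_0^tU_{s-}(x)\,d\mathcal N^x_s$, where $\mathcal N^x$ is the martingale of Definition 2.1 for $g=\mathbf 1_{\{x\}}$. Thus $\mathcal N$ is a martingale with jumps $U_{s-}(X_s)-U_{s-}(X_{s-})$. The formula allows simultaneous jumps of $U$ and $X$.

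We first prove item (1). Let $L$ be a common Lipschitz constant of the functions $z\mapsto\ln V_z(x)$ from Lemma 3.2, and take
$$U_t(x)=V_{Z_t}(x)\exp(\theta\Lambda^A_t-L\,\mathrm{TV}_t).$$
The process $V_{Z_t}(x)e^{-L\,\mathrm{TV}_t}$ is non-increasing, so $dU_t(x)\le\theta\lambda_A(Z_t)U_t(x)\,dt$. By (3.5) and (3.10), $U_{t\wedge\tau_A}(X_{t\wedge\tau_A})$ is a non-negative supermartingale. Its initial value is at most $\max_{z,x}V_z(x)$, and
$$U_t(X_t)\ge\exp(\theta\Lambda^A_t-2LR_t-Lm).$$
The maximal inequality gives (3.1) with $K=2L$ and $C=e^{Lm}\max_{z,x}V_z(x)$. Taking maxima over the finitely many pairs $(\ell,A)$ makes the constants uniform.

Next we prove item (2). Fix $x\in D$, and give $F\in\mathcal F(A\cup\{x\})$ probability proportional to $Q(F)z^{N(F)}$. Write $\mathbf E_{z,x}$ for the expectation. By (3.8), $T_z(y,x)=\mathbf E_{z,x}\mathbf 1_{\{y\leftrightarrow x\}}$, and this also holds for $y\in A$.

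By reversibility, this law is the weighted spanning tree measure of the graph with $A\cup\{x\}$ contracted. Under such a measure, the indicators of distinct edges have non-positive covariance (Lyons and Peres, 2016, Chapter 4). For $i\le j$, the variable $N_i$ is a constant minus the number of edges of level below $i$, and $N_j$ counts none of those edges. Hence $\operatorname{Cov}(N_i,N_j)\ge0$.

Let $N_j'$ be an independent copy of $N_j$. Since $N_j$ is integer-valued,
$$|\operatorname{Cov}(\mathbf 1_{\{y\leftrightarrow x\}},N_j)|\le\tfrac12\mathbf E|N_j-N_j'|\le\tfrac12\mathbf E(N_j-N_j')^2=\operatorname{Var}N_j.$$
It follows that
$$z_j\partial_{z_j}\mathbf E_{z,x}\Big[\mathbf 1_{\{y\leftrightarrow x\}}+\sum_iN_i\Big]=\operatorname{Cov}\Big(\mathbf 1_{\{y\leftrightarrow x\}}+\sum_iN_i,\ N_j\Big)\ge0.$$
So the function
$$W_z(y)=\sum_{x\in D}\Big(T_z(y,x)+\sum_i\mathbf E_{z,x}N_i\Big)$$
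is non-decreasing in every $z_j$. It takes values in $[0,n^3]$, and $M_zW_z=-q_z$ on $D$ by (3.4). If $R_\infty=0$, formula (3.10) with $U_t=W_{Z_t}$ yields
$$\mathbb E\int_0^{\tau_A}q_{Z_t}(X_t)\,dt\le n^3.\tag{3.11}$$
Item (2) follows because $\lambda_A\le q_z$. ∎

### 3.5. Proof of Theorem 3.2

Fix $x\ne y$, take $A=\{y\}$, and put $Y_t=T_{Z_t}(X_t,x)\in[0,1]$. We have $M_zT_z(\cdot,x)\ge-q_z(x)$ on all of $\mathcal X$, and the entries of $T_z$ have a common Lipschitz constant $L$. By (3.10),
$$Y_t=Y_0+\mathcal N_t+J_t^+-J_t^-,\qquad J^-_t=\int_0^tq_{Z_s}(x)\,ds+L\,\mathrm{TV}_t,$$
where $J^+$ is non-decreasing from $0$ and the jumps of $\mathcal N$ are bounded by $1$.

On $\{J^-_\infty<\infty\}$ the martingale $\mathcal N$ is bounded above, so it converges almost surely there. Then $J^+$ is bounded, and $Y$ converges. But $Y=1$ when $X=x$, and $Y=0$ when $X=y$. By Lemma 3.1(2) we conclude that, almost surely on $\{R_\infty<\infty\}$,
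$$x,y\in\mathcal R\quad\Longrightarrow\quad\int_0^\infty r_{Z_t}(x,\{y\})\,dt=\infty.$$
The implication is trivial for $x=y$. This proves the inclusion $\subset$ in (3.3).

For the other inclusion, apply (3.1) to every $A$ and to the process shifted by every integer time. Almost surely on $\{R_\infty<\infty\}$, simultaneously for all $A$,
$$\Lambda^A_\infty=\infty\quad\Longrightarrow\quad A\cap\mathcal R\ne\emptyset.\tag{3.12}$$
Fix such a path and a lowest state $x$ of $\mathcal R$. Let $j\ge\ell(x)$ be the largest index with $\int_0^\infty(w_j/w_{\ell(x)})(Z_t)\,dt=\infty$. The right-hand side of (3.3) is $\mathcal C=\{y:G(x,y)\le h_j\}$, and we know that $\mathcal R\subset\mathcal C$.

Suppose $\mathcal R\ne\mathcal C$, and take $A=\mathcal X\setminus\mathcal R$. Every $v\in\mathcal R$ can be joined to $A$ through $x$ without exceeding $h_j$, and $\ell(v)\ge\ell(x)$. By (2.2), $\lambda_A\ge C^{-1}w_j/w_{\ell(x)}$. Thus $\Lambda_\infty^A=\infty$, which contradicts (3.12). ∎

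## 4. Fixed thresholds and the running minimum

We now specialize to (2.1), with $A=S_{\min}$ and $D=\mathcal X\setminus S_{\min}$. Put
$$\psi(\epsilon)=\int_0^1\frac{du}{f(u)+\epsilon}.$$
By dominated convergence, $\epsilon\psi(\epsilon)\to0$ as $\epsilon\to0$. For $f(u)=u$ we have $e^{-\psi(\epsilon)}=\epsilon/(1+\epsilon)$. For $f(u)=u^2$ we have $\psi(\epsilon)=\pi/(2\sqrt\epsilon)-1+o(1)$.

For a fixed $c$ and $x\in D$, let
$$d(x)=(G(x,S_{\min})\wedge c)-(\mathcal H(x)\wedge c),\qquad\iota(x)=\mathbf 1_{\{\mathcal H(x)\le c<G(x,S_{\min})\}}.$$
Let $(d_c,\iota_c)$ be the lexicographic maximum of the pairs $(d(x),\iota(x))$, and set
$$r^*(\epsilon)=\exp\big(-d_c/\epsilon-\iota_c\psi(\epsilon)\big).$$
Choi's clipped critical height is
$$c^*=\max_{x,y}\big\{(G(x,y)\wedge c)-(\mathcal H(x)\wedge c)-(\mathcal H(y)\wedge c)\big\}+h_0.$$
Taking $y\in S_{\min}$ shows that $d_c\le c^*$. The inequality can be strict, since $c^*$ also counts barriers between ground states.

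Let $\mathcal S(\bar\epsilon)$ be the class of adaptive annealings $Z_t=z(\epsilon_t,c)$ in which $\epsilon_t$ is adapted and non-increasing, $\epsilon_0\le\bar\epsilon$, and $\Lambda_\infty=\infty$ almost surely.

**Theorem 4.1** (Sharpness and limit law). *Fix $f$ and $c$ as in Assumption 2.1, and let $z=z(\epsilon,c)$.*

1. *As $\epsilon\to0$, $\lambda(z)\sim\kappa\,r^*(\epsilon)$ for a constant $\kappa\in(0,\infty)$, and $\lambda(z)\mathcal G_z$ converges to a matrix $\Gamma$.*
2. *There is a state $x$ with the following property. For each $\theta>1$ there are $\bar\epsilon,\gamma>0$ such that, throughout $\mathcal S(\bar\epsilon)$,*
$$\mathbb P_x(\Lambda_\tau>u)\ge\gamma e^{-\theta u},\qquad u\ge0.$$
3. *For all $x\in D$ and $\alpha>0$,*
$$\lim_{\bar\epsilon\to0}\ \sup_{\mathcal S(\bar\epsilon)}\Big|\mathbb E_xe^{-\alpha\Lambda_\tau}-\big((\mathrm{Id}+\alpha\Gamma)^{-1}\mathbf 1\big)(x)\Big|=0.$$

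If $d(\cdot)$ has a unique maximizer, only the corresponding column of $\Gamma$ is non-zero. Started from that state, $\Lambda_\tau$ is then asymptotically standard exponential, whatever the feedback rule.

**Corollary 4.1** (Deterministic schedules). *Fix $f$ and $c$, let $\epsilon_t\downarrow0$ be deterministic, and put $I_t=\int_0^tr^*(\epsilon_s)\,ds$.*

1. *We have $\mathbb P_x(\tau<\infty)=1$ for all $x$ if and only if $I_\infty=\infty$. In that case*
$$\max_x\mathbb P_x(\tau>t)=\exp\big(-(\kappa+o(1))I_t\big).$$
2. *We have $\mathbb P_x(X_t\in S_{\min})\to1$ for all $x$ if and only if $I_\infty=\infty$ and, in addition, either $c>h_0$ or $\int_0^1du/f(u)=\infty$.*
3. *If $\epsilon_t=E/\ln(t+1)$ with $E>d_c$, then $I_t=t^{1-d_c/E+o(1)}$ and $\mathbb P_x(X_t\in D)=\mathcal O(\pi_t(D))$.*

**Remark 4.1** (Comparison with (1.1)). For $f(u)=u$, $\iota_c=1$ and $E>d_c$, item (1) reads
$$-\ln\max_x\mathbb P_x(\tau>t)\sim\frac{\kappa E^2}{E-d_c}\,\frac{t^{1-d_c/E}}{\ln t}.$$
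Item (3) bounds the law at time $t$ without the square root in (1.1). Convergence fails for $E<d_c$. At $E=d_c>0$ it holds under Choi's hypothesis that $f(u)\ge u$ near zero, because then $\psi(\epsilon)\le\ln(1/\epsilon)+\mathcal O(1)$. At that same schedule it fails for $f(u)=u^2$ when $\iota_c=1$.

Call $x\in D$ a *trap* if every path from $x$ to a state of lower energy rises above $\mathcal H(x)$.

**Corollary 4.2** (Running minimum). *Let $c_t=\min_{s\le t}\mathcal H(X_s)$. There are $C,\gamma>0$, depending only on $Q,\mathcal H,f$, such that for every adapted non-increasing temperature*
$$\mathbb P\Big(\int_0^\tau e^{-\psi(\epsilon_t)}\,dt\ge u\Big)\le Ce^{-\gamma u}.$$
*If the temperature is deterministic and a trap exists, then $\tau<\infty$ almost surely from every state if and only if $\int_0^\infty e^{-\psi(\epsilon_t)}dt=\infty$.*

The rule used in the numerical experiments of Choi (2020b) makes the threshold depend on the proposed move. It lies outside Definition 2.1, and we make no claim about it.

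### 4.1. Proof of Theorem 4.1

By monotonicity, $z(\epsilon,c)$ has a limit $z^0$ as $\epsilon\to0$.

We first prove item (1). Splitting the integral at $c$ shows that, for fixed $h\le h'$,
$$\int_h^{h'}\frac{du}{f((u-c)_+)+\epsilon}-\frac{(h'\wedge c)-(h\wedge c)}{\epsilon}-\mathbf 1_{\{h\le c<h'\}}\psi(\epsilon)$$
has a finite limit. By Lemma 3.1(2), $1/q_z(x)$ is asymptotic to a positive multiple of $e^{d(x)/\epsilon+\iota(x)\psi(\epsilon)}$.

Since $\psi$ is monotone and $\epsilon\psi(\epsilon)\to0$, the ratio $r^*(\epsilon)/q_z(x)$ has a finite limit $b(x)$. This limit is positive at a lexicographic maximizer. Thus $r^*\mathcal G_z\to T_{z^0}[b]$, a non-negative matrix with a positive diagonal entry. Taking spectral radii gives item (1), with
$$\kappa=1/\operatorname{spr}(T_{z^0}[b]),\qquad a:=\lim_{\epsilon\to0}\lambda/q_z=\kappa b,\qquad\Gamma=T_{z^0}[a].$$
In particular $\operatorname{spr}\Gamma=1$.

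Next we prove item (2). By the Perron-Frobenius theorem there is a non-zero $\phi\ge0$ with $\Gamma\phi=\phi$. Let $D_+=\{\phi>0\}$ and $g_z=T_z(a\phi)$, so that $g_z\to\phi$ on $D$. Choose $\eta>0$ with $\theta(\phi-\eta)>\phi$ on $D_+$, and put
$$\tilde g_z=(g_z-\eta)\mathbf 1_{D_+}.$$
For small $\epsilon$, the function $\tilde g_z$ is bounded away from zero on $D_+$, and $\tilde g_z\ge g_z-\eta$ everywhere. At each state, $aq_z/\lambda$ either vanishes or tends to $1$. So for $\epsilon\le\bar\epsilon$, with $\bar\epsilon$ small enough,
$$M_z\tilde g_z\ge M_zg_z=-q_za\phi\ge-\theta\lambda\tilde g_z\quad\text{on }D_+.$$
Off $D_+$ we have $M_z\tilde g_z\ge0=\tilde g_z$.

Let $L$ be a common Lipschitz constant of the functions $z\mapsto\ln\tilde g_z(y)$, $y\in D_+$, on $\{z(\epsilon,c):\epsilon\le\bar\epsilon\}$. By (3.10),
$$\tilde g_{Z_t}(X_t)\exp(\theta\Lambda_t+L\,\mathrm{TV}_t)$$
is a submartingale. Stop it at $\tau\wedge t_u$, where $t_u$ is the finite time at which $\Lambda$ reaches $u$. The stopped process is bounded, and its terminal value vanishes on $\{\tau\le t_u\}$. Hence, for $x\in D_+$,
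$$0<\inf_{\epsilon\le\bar\epsilon}\tilde g_z(x)\le Ce^{\theta u+Lm}\,\mathbb P_x(\Lambda_\tau>u).$$

Finally we prove item (3). By reversibility, $\Gamma$ is a limit of matrices with positive spectrum, so $\mathrm{Id}+\alpha\Gamma$ is invertible. Now let
$$\phi=(\mathrm{Id}+\alpha\Gamma)^{-1}\mathbf 1,\qquad g_z=1-\alpha T_z(a\phi).$$
Then $g_z=1$ on $S_{\min}$ and $g_z\to\phi$ on $D$. By (3.4), on $D$ and as $\epsilon\to0$,
$$M_zg_z-\alpha\lambda g_z=\alpha q_z\Big(a\phi-\frac{\lambda}{q_z}g_z\Big)=o(q_z).$$
Theorem 3.1 gives $\tau<\infty$ almost surely. Apply (3.10) to $e^{-\alpha\Lambda_t}g_{Z_t}$ up to time $\tau$, and use (3.11). Uniformly over $\mathcal S(\bar\epsilon)$,
$$\big|\mathbb E_xe^{-\alpha\Lambda_\tau}-\mathbb E_xg_{Z_0}(x)\big|\le o(1)\,n^3+C\|z(\bar\epsilon,c)-z^0\|_1.$$
The right-hand side tends to zero, and $g_{Z_0}(x)\to\phi(x)$ uniformly. ∎

### 4.2. Proof of Corollary 4.1

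We begin with item (1). Suppose $I_\infty=\infty$. Then $\Lambda_t\sim\kappa I_t$, and (3.2) gives $\mathbb P_x(\tau>t)\le C_\theta e^{-\theta\Lambda_t}$ for every $\theta<1$.

For $\theta>1$, take $x,\bar\epsilon,\gamma$ from Theorem 4.1(2), and choose $s$ with $\epsilon_s\le\bar\epsilon$. The chain stays at $x$ until time $s$ with probability at least $e^{-s}$. Hence $\mathbb P_x(\tau>t)\ge\gamma e^{-s}e^{-\theta\Lambda_t}$ for $t\ge s$. Together the two bounds give the stated asymptotics.

Suppose instead that $I_\infty<\infty$, and let $x$ be a lexicographic maximizer. Then $\int_0^\infty q_{Z_t}(x)\,dt<\infty$. Formula (3.10) for $T_{Z_t}(\cdot,x)$, stopped at $\tau$, shows that the chain started at $x$ at time $s$ avoids $S_{\min}$ forever with probability at least
$$1-\int_s^\infty q_{Z_t}(x)\,dt-C\|Z_s-z^0\|_1.$$
This is positive for large $s$. Waiting at $x$ until time $s$ gives $\mathbb P_x(\tau=\infty)>0$.

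For item (2), let $P_{v,t}$ be the transition matrices and write $\nu_v=\nu_{Z_v}$. The measures $\nu_v$ are non-increasing in $v$, and $\nu_vM_{Z_v}=0$. The backward equation gives $d_v(\nu_vP_{v,t})=(d\nu_v)P_{v,t}\le0$, so $\nu_vP_{v,t}\ge\nu_t$.

Since $\nu_t=\nu_v=\mu$ on $S_{\min}$, conservation of mass yields
$$(\nu_vP_{v,t})(D)\le\nu_v(D)\le z_1(\epsilon_v,c).$$
Thus $P_{v,t}(y,D)\le z_1(\epsilon_v,c)/\mu(y)$ for $y\in S_{\min}$. Condition on the first visit to $S_{\min}$ at or after a time $s\le t$, and apply (3.2) from time $s$. This gives
$$\mathbb P_x(X_t\in D)\le\frac{z_1(\epsilon_s,c)}{\min\mu}+Ce^{-(\Lambda_t-\Lambda_s)/2}.\tag{4.1}$$
The additional condition in item (2) says exactly that $z_1^0=0$. Sufficiency follows by letting $t\to\infty$ and then $s\to\infty$.

The necessity of $I_\infty=\infty$ follows from item (1). If $z_1^0>0$, then $c=h_0$ and every $z_j^0$ is positive. All rates along the proposal graph are then bounded below, and so is $\mathbb P_x(X_t\in D)$ for $t\ge1$.

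For item (3), we have $r^*(\epsilon_t)=t^{-d_c/E+o(1)}$. Hence both $I_t$ and $\Lambda_t-\Lambda_{t/2}$ are $t^{1-d_c/E+o(1)}$. By (2.1), $\ln z_1$ is $(h_1-h_0)$-Lipschitz as a function of $1/\epsilon$. Therefore
$$z_1(\epsilon_{t/2},c)\le2^{(h_1-h_0)/E}z_1(\epsilon_t,c),\qquad z_1(\epsilon_t,c)\ge(t+1)^{-(h_1-h_0)/E}.$$
Take $s=t/2$ in (4.1) and use $\pi_t(D)\ge z_1(\epsilon_t,c)\min\mu$. ∎

**Remark 4.2** (The arctangent variant). Choi (2022) uses the transformation
$$\beta\big((\mathcal H\wedge c)-h_0\big)+\arctan\big(\beta(\mathcal H-c)_+\big),$$
with $c>h_0$ at or below every non-global local minimum. He proves convergence on the hypercube for a unique ground state and $\beta_t=t^a$, $0<a<1$.

For this transformation each $z_j$ changes monotonicity at most once in $\beta$, so $R_\infty\le m$ for non-decreasing $\beta_t$. Also $r_z(x,S_{\min})\ge e^{-\pi/2}$, because every state below $c$ has a descending path to $S_{\min}$. Finally $\nu_z$ is non-increasing in $\beta$, so the proof of (4.1) applies. Convergence therefore holds for every deterministic $\beta_t\uparrow\infty$, on every proposal graph and with any number of ground states.

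### 4.3. Proof of Corollary 4.2

The threshold jumps at most $m$ times, so $R_\infty\le m^2$ by Lemma 2.1. Let $A_j=\{\mathcal H<h_j\}$ for $1\le j\le m$. While $c_t=h_j$, we have $t<\tau_{A_j}$, and every $x\notin A_j$ lies at or above the threshold. For such $x$,
$$-\ln r_{Z_t}(x,A_j)\le\int_0^{h_m-h_0}\frac{du}{f(u)+\epsilon_t}\le\psi(\epsilon_t)+\frac{h_m-h_0}{f(1)}.$$
By (2.2),
$$\int_0^\tau e^{-\psi(\epsilon_t)}\,dt\le C\sum_{j=1}^m\Lambda^{A_j}_{\tau_{A_j}}.$$
Now (3.2) and a union bound give the tail estimate, and with it the sufficiency of the integral condition.

For necessity, start at a trap $x$. All states that can be reached from $x$ without exceeding $\mathcal H(x)$ have energy $\mathcal H(x)$. Until the chain leaves this set, $c_t=\mathcal H(x)$, and the exit rate is at most
$$z_{\ell(x)+1}(\epsilon_t,\mathcal H(x))\le Ce^{-\psi(\epsilon_t)}.$$
If this deterministic bound is integrable, the chain remains in the set forever with positive probability. ∎
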